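\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\HH}{\mathrm{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bD}{\mathbf{\Delta}}
\newcommand{\bB}{\mathbf{B}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Exact Solution and Polynomial-Time Computation of the Fixed-Rank Structured Singular Value with Repeated Real and Complex Full-Block Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an exact max--min formula for the structured singular value (SSV) of a complex matrix of any rank $d$, where the uncertainty is any mixture of repeated real and repeated complex full-blocks.
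The rank-one formula of Mushtaq, Seiler and Hemati is the case of $d=1$ and complex blocks.
Our main result is that, for rational data and every fixed $d$, the SSV can be computed to $b$ bits of relative accuracy in time polynomial in $b$ and the input length.
The number, sizes and multiplicities of the blocks are unrestricted.
The proof combines Newman's rational approximation of the sign function with Brouwer's fixed point theorem.
It does not require continuity of the SSV, which can fail for real blocks.
The same method computes the peak SSV over frequency, without a grid, for rational systems given in factored form with fixed rank.
The exponent in the running time is $O(d)$, and we prove that it cannot be $o(d)$ under the Exponential Time Hypothesis.
A rank-two example illustrates the formula.
\end{abstract}

\section{Introduction}

The subject of this paper is the structured singular value (SSV) of a low-rank matrix in feedback with a block-diagonal uncertainty.
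Computing the SSV is NP-hard in general \cite{braatz,toker}, but the rank-one case is well understood.
Chen, Fan and Nett \cite{chen} and Young \cite{young} solved it for repeated real or complex scalars and non-repeated complex full-blocks.
Mushtaq, Seiler and Hemati \cite{msh} solved it for repeated complex full-blocks, where the answer is a sum of singular values, and they proposed higher rank as the next problem.
At higher rank, exact methods are available for structures with very few blocks; see, for example, \cite{packard,qiu,troeng}.
For general structures one relies on scaled upper bounds and iterative lower bounds \cite{packard,guglielmi,mbsh}, which need not meet.
We are not aware of a polynomial-time method in the literature for the structure of \cite{msh}, even at rank two.

We extend the result of \cite{msh} to every fixed rank $d$, and we allow each repeated full-block to be real or complex.
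Theorem \ref{thm:formula} expresses the SSV as a max--min of a sum of singular values over two vectors in $\C^d$.
The main result is Theorem \ref{thm:alg}.
For an $m\times m$ matrix with rational data of bit length $L$, it computes the SSV to relative error $2^{-b}$ in $(m+b)^{O(d)}L^{O(1)}$ bit operations.
When the SSV is positive, it also returns a nearly smallest uncertainty that causes exact singularity.
Theorem \ref{thm:peak} does the same for the supremum over a fixed number of frequency variables, given a rational rank-$d$ factorization.
Theorem \ref{thm:hard} shows that an exponent $o(d)$ is impossible under the Exponential Time Hypothesis (ETH), even for a single repeated complex full-block.

The formula follows from the trace argument of \cite{msh} and convex separation.
Evaluating it is the difficult part.
Low rank alone does not make a problem tractable: quadratic programming is NP-hard with one negative eigenvalue \cite{pardalos}.
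Fixed-rank algorithms for discrete quadratic problems enumerate polynomially many candidates \cite{allemand,kyrillidis}, whereas our uncertainty sets generally have a continuum of extreme points.
In addition, with real blocks the SSV can be discontinuous in the data \cite{barmish}, so solving the singularity equation approximately is not enough.
The key step is Lemma \ref{lem:cover}.
It gives a rational family of admissible uncertainties, with only $4d$ real parameters, that contains an exact and nearly optimal solution of this equation.
The family is built from a variant of Newman's rational approximation \cite{newman}.
We then apply quantifier elimination in few variables, a strategy familiar from other fixed-rank problems such as \cite{arora}.
The closest analogues of our lower bound are the recent hardness results for norm maximization over real zonotopes \cite{das,dewasurendra}; our reduction works directly with complex phases.

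Repeated full-blocks appear in the input-output analysis of shear flows, where one block is repeated three times \cite{liu,mbsh}.
In Section \ref{sec:results}, we solve a rank-two example with this pattern in closed form and compare the answer with the scaled upper bound and with a rank-one truncation.

\section{Background: Structured Singular Value}

Let $\mathbb{F}_i\in\{\R,\C\}$ and let $r_i,k_i$ be positive integers for $i=1,\ldots,n$.
Put $m=\sum_i r_ik_i$ and
\begin{equation}\label{eq:structure}
\bD:=\left\{\diag(I_{r_1}\otimes\Delta_1,\ldots,I_{r_n}\otimes\Delta_n):\ \Delta_i\in\mathbb{F}_i^{k_i\times k_i}\right\},
\qquad
\bB:=\{\Delta\in\bD:\|\Delta\|\le1\}.
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm of a vector or the largest singular value of a matrix.
We write $\|Z\|_*=\sum_j\sigma_j(Z)$ for the sum of the singular values.
The set \eqref{eq:structure} includes two familiar cases:
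\begin{enumerate}
\item If every $\mathbb{F}_i=\C$, it is the repeated complex full-block structure of \cite{msh}.
\item If each block has either $k_i=1$, or $r_i=1$ and $\mathbb{F}_i=\C$, it is the standard mixed structure of \cite{chen,young}.
\end{enumerate}
The SSV of $M\in\C^{m\times m}$ is \cite{packard}
\begin{equation}
\mu(M)=\big(\min\{\|\Delta\|:\Delta\in\bD,\ \det(I_m-M\Delta)=0\}\big)^{-1},
\end{equation}
with $\mu(M)=0$ if no such $\Delta$ exists.

Suppose that $M=UV^\HH$ with $U,V\in\C^{m\times d}$.\footnote{Rectangular blocks reduce to square ones by padding $U$ and $V$ with zero rows, since the rectangular contractions are exactly the corners of square contractions. This does not change $d$.}
Then $\det(I_m-M\Delta)=\det(I_d-V^\HH\Delta U)$.
For $x\in\C^d$, define
\begin{equation}
K_x:=\{V^\HH\Delta Ux:\Delta\in\bB\}\subset\C^d .
\end{equation}
This set is compact and convex, and $K_x=-K_x$.
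For $t>0$, we have $\mu(M)\ge t$ exactly when $\Delta/t$ causes singularity for some $\Delta\in\bB$.
Therefore,
\begin{equation}\label{eq:test}
\mu(M)\ge t\quad\Longleftrightarrow\quad tx\in K_x\ \text{ for some unit vector }x\in\C^d.
\end{equation}
We regard $\C^d$ as a real Euclidean space with inner product $\langle y,w\rangle=\re(y^\HH w)$.

Running times are counted in bit operations.
We use two published results from complexity theory.
The first is from real algebraic geometry \cite{bpr96}, \cite[Chapters 13 and 14]{bpr}.

\begin{fact}\label{fact:qe}
Let $P\in\Z[\xi_1,\ldots,\xi_\ell,t]$ have degree at most $D\ge2$ and coefficients of at most $\tau$ bits.
Let $T=\{t>0:P(\xi,t)=0\text{ for some }\xi\in\R^\ell\}$.
Each of the following can be computed deterministically in time $D^{O(\ell)}\tau^{O(1)}$:
\begin{enumerate}
\item[(a)] a description of $T$ by a Boolean combination of sign conditions on polynomials in $\Z[t]$;
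\item[(b)] for a given rational $t\in T$ of at most $\tau$ bits, a real algebraic point $\xi$ with $P(\xi,t)=0$.
\end{enumerate}
\end{fact}

Algebraic points are represented exactly, by rational functions of one specified real root of an integer polynomial.
The real roots of univariate integer polynomials can be isolated, ordered and refined in polynomial time \cite[Chapter 10]{bpr}.

The second result is due to Chen, Huang, Kanj and Xia \cite{chkx}; see also \cite[Chapter 14]{cygan}.
Recall that ETH asserts that, for some $c>0$, 3-SAT with $s$ variables cannot be solved in time $O(2^{cs})$.

\begin{fact}\label{fact:clique}
Assume ETH.
For no computable function $F$ can one decide in time $F(\kappa)\nu^{o(\kappa)}$ whether a graph on $\nu$ vertices has a clique of size $\kappa$.
\end{fact}

\section{Repeated Real and Complex Full-Block Uncertainty (Main Result)}

\subsection{Exact Solution}

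Split the rows of $U$ and $V$ according to \eqref{eq:structure}.
Let $U_{i,j},V_{i,j}\in\C^{k_i\times d}$ be the rows belonging to the $j^{\mathrm{th}}$ copy of $\Delta_i$.
For $x,y\in\C^d$, define
\begin{equation}\label{eq:Z}
Z_i(x,y):=\Pi_i\Bigg(\sum_{j=1}^{r_i}U_{i,j}\,xy^\HH\,V_{i,j}^\HH\Bigg)\in\mathbb{F}_i^{k_i\times k_i},
\qquad
h(x,y):=\sum_{i=1}^n\|Z_i(x,y)\|_*,
\end{equation}
where $\Pi_i$ is the identity if $\mathbb{F}_i=\C$ and the entrywise real part if $\mathbb{F}_i=\R$.
The first lemma is the trace argument of \cite{msh}, applied to the vectors $Ux$ and $Vy$ and adapted to real blocks.

\begin{lemma}\label{lem:support}
For all $x,y\in\C^d$ and $\Delta\in\bD$,
\begin{equation}\label{eq:trace}
\langle y,V^\HH\Delta Ux\rangle=\sum_{i=1}^n\re\Tr\big[Z_i(x,y)\Delta_i\big].
\end{equation}
Moreover, $h(x,y)=\max_{w\in K_x}\langle y,w\rangle$.
\end{lemma}

\begin{proof}
We have $y^\HH V^\HH\Delta Ux=\sum_{i,j}\Tr[U_{i,j}xy^\HH V_{i,j}^\HH\Delta_i]$.
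If $\Delta_i$ is real, then $\re\Tr[Z\Delta_i]=\Tr[(\re Z)\Delta_i]$ for every $Z$.
This proves \eqref{eq:trace}.
By von Neumann's trace inequality \cite{vonneumann}, $|\Tr[Z_i\Delta_i]|\le\|Z_i\|_*\|\Delta_i\|$.
Hence \eqref{eq:trace} is at most $h(x,y)$ on $\bB$.
Take singular value decompositions $Z_i=X_i\Sigma_iY_i^\HH$ over $\mathbb{F}_i$.
The choice $\Delta_i=Y_iX_i^\HH$ gives equality.
\end{proof}

Thus $h(x,\cdot)$ is the support function of $K_x$, and \eqref{eq:test} becomes a formula.

\begin{theorem}\label{thm:formula}
Let $M=UV^\HH$ with $U,V\in\C^{m\times d}$, let $\bD$ be as in \eqref{eq:structure}, and define $Z_i$ by \eqref{eq:Z}.
Then
\begin{equation}\label{eq:formula}
\mu(M)=\max_{\substack{x\in\C^d\\ \|x\|=1}}\ \ \min_{\substack{y\in\C^d\\ \re(y^\HH x)=1}}\ \ \sum_{i=1}^n\sum_{j=1}^{k_i}\sigma_j\big(Z_i(x,y)\big).
\end{equation}
\end{theorem}

\begin{proof}
Fix a unit vector $x$.
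The map $y\mapsto(Z_1(x,y),\ldots,Z_n(x,y))$ is real-linear.
The inner problem therefore minimizes a norm over an affine subspace, and its value $\phi(x)\ge0$ is attained.

Let $t>0$.
By convex separation and Lemma \ref{lem:support}, $tx\in K_x$ if and only if $t\langle y,x\rangle\le h(x,y)$ for all $y$.
This inequality is automatic when $\langle y,x\rangle\le0$.
By homogeneity in $y$, the remaining inequalities say that $t\le\phi(x)$.
Thus \eqref{eq:test} states that $\mu(M)\ge t$ if and only if $\phi(x)\ge t$ for some unit $x$.

Taking $t=\phi(x)$ whenever this is positive shows that $\phi(x)\le\mu(M)$ for every unit $x$.
If $\mu(M)>0$, taking $t=\mu(M)$ gives an $x$ with equality.
If $\mu(M)=0$, every $x$ gives equality.
\end{proof}

\begin{remark}
For $d=1$, the product $xy^\HH$ ranges over the line $1+\ii\R$.
With $Z_i^0=\sum_jU_{i,j}V_{i,j}^\HH$, formula \eqref{eq:formula} reads
\[
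\mu(M)=\min_{s\in\R}\Bigg(\sqrt{1+s^2}\sum_{i:\,\mathbb{F}_i=\C}\|Z_i^0\|_*+\sum_{i:\,\mathbb{F}_i=\R}\|\re Z_i^0-s\im Z_i^0\|_*\Bigg).
\]
If all blocks are complex, the minimum is at $s=0$, which is Theorem 3.1 of \cite{msh}.
For the standard mixed structure, this is the rank-one solution of \cite{chen,young}.
\end{remark}

\subsection{Polynomial-Time Computation}

Formula \eqref{eq:formula} has only $4d$ real variables, but quantifier elimination does not apply to it efficiently.
The algebraic degree of $h$ can be exponential in $m$, and introducing one variable per singular value also leads to exponential time.
We instead replace the maximizers $Y_iX_i^\HH$ in Lemma \ref{lem:support} by rational functions of $(x,y)$.

Fix an integer $N\ge1$.
Adapting Newman's construction \cite{newman}, define polynomials $\psi,\alpha,\beta$ and a rational function $f$ by
\begin{equation}
\psi(s):=\prod_{l=0}^{N-1}(1+2^ls)^{2N}=\beta(s^2)+s\,\alpha(s^2),
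\qquad
f(s):=\frac{s\,\alpha(s^2)}{\beta(s^2)}.
\end{equation}
The polynomials $\alpha$ and $\beta$ have degrees $N^2-1$ and $N^2$.
Their coefficients are nonnegative integers of $O(N^3)$ bits, and $\beta\ge1$ on $[0,\infty)$.

\begin{lemma}\label{lem:newman}
We have $0\le f(s)\le1$ for all $s\ge0$, and $sf(s)\ge s-2^{-N}$ for $0\le s\le1$.
\end{lemma}

\begin{proof}
For $s\ge0$, put
\[
\eta:=\frac{\psi(-s)}{\psi(s)}=\prod_{l=0}^{N-1}\left(\frac{1-2^ls}{1+2^ls}\right)^{2N}.
\]
Every factor lies in $[0,1]$, and $f(s)=(1-\eta)/(1+\eta)$.
This proves the first claim, which implies the second for $s\le2^{-N}$.
If $2^{-N}\le s\le1$, then $2^ls\in[1/2,1]$ for some $l\in\{0,\ldots,N-1\}$.
The corresponding factor is at most $9^{-N}$.
Hence $s(1-f(s))\le2\eta\le2\cdot9^{-N}\le2^{-N}$.
\end{proof}

Writing $Z_i=Z_i(x,y)$, define
\begin{equation}\label{eq:Q}
Q_i:=Z_i^\HH\,\alpha(Z_iZ_i^\HH)\,\beta(Z_iZ_i^\HH)^{-1},
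\qquad
Q(x,y):=\diag(I_{r_1}\otimes Q_1,\ldots,I_{r_n}\otimes Q_n).
\end{equation}
Since $\beta(Z_iZ_i^\HH)\succeq I$, the map $Q$ is defined and continuous everywhere.
If $Z_i=X_i\Sigma_iY_i^\HH$ is a singular value decomposition over $\mathbb{F}_i$, then $Q_i=Y_if(\Sigma_i)X_i^\HH$.
By Lemma \ref{lem:newman} and \eqref{eq:trace}, for all $x$ and $y$,
\begin{equation}\label{eq:Qprop}
Q(x,y)\in\bB,
\qquad
\langle y,V^\HH Q(x,y)Ux\rangle=\sum_{i=1}^n\sum_{j=1}^{k_i}\sigma_j(Z_i)\,f\big(\sigma_j(Z_i)\big).
\end{equation}
The next lemma shows that this family reaches every point of a slightly shrunken copy of $K_x$.
The set $K_x$ may be arbitrarily thin or have empty interior.

\begin{lemma}\label{lem:cover}
Suppose that $\epsilon:=m2^{-N}<1$.
For every $x\in\C^d$ and every $w\in(1-\epsilon)K_x$, there is a $y\in\C^d$ such that $V^\HH Q(x,y)Ux=w$.
Consequently, the set
\begin{equation}\label{eq:T}
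T:=\big\{t>0:\ V^\HH Q(x,y)Ux=tx\ \text{ for some }x,y\in\C^d\text{ with }\|x\|=1\big\}
\end{equation}
satisfies
\begin{equation}\label{eq:sandwich}
\big(0,(1-\epsilon)\mu(M)\big]\subseteq T\subseteq\big(0,\mu(M)\big].
\end{equation}
\end{lemma}

\begin{proof}
Let $W$ be the real span of $K_x$.
If $W=\{0\}$, any $y$ works, so assume otherwise.
The function $h(x,\cdot)$ is the support function of a symmetric compact convex set that spans $W$.
It is therefore a norm on the real space $W$.
Let $\mathcal{C}=\{y\in W:h(x,y)\le1\}$ and
\[
G(y):=V^\HH Q(x,y)Ux-w .
\]
Since $Q(x,y)\in\bB$, the continuous map $G$ takes values in $W$.

Suppose that $h(x,y)=1$.
The numbers $\sigma_j(Z_i)$ then sum to one, so they lie in $[0,1]$, and there are at most $m$ of them.
Also, $\langle y,w\rangle\le1-\epsilon$ by Lemma \ref{lem:support}.
Hence \eqref{eq:Qprop} and Lemma \ref{lem:newman} give
\begin{equation}\label{eq:acute}
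\langle y,G(y)\rangle\ge(1-m2^{-N})-(1-\epsilon)=0 .
\end{equation}

We now use the standard acute-angle argument.
If $G$ had no zero in $\mathcal{C}$, then $y\mapsto-G(y)/h(x,G(y))$ would map the compact convex set $\mathcal{C}$ continuously into itself.
By Brouwer's theorem, this map would have a fixed point $y$.
At that point, $h(x,y)=1$ and $\langle y,G(y)\rangle=-h(x,G(y))\|y\|^2<0$, contradicting \eqref{eq:acute}.
This proves the first claim.

The right inclusion in \eqref{eq:sandwich} follows from \eqref{eq:test} and $Q(x,y)\in\bB$.
For the left inclusion, let $0<t\le(1-\epsilon)\mu(M)$.
Applying \eqref{eq:test} to $t/(1-\epsilon)$ gives a unit vector $x$ with $tx\in(1-\epsilon)K_x$.
The first claim with $w=tx$ shows that $t\in T$.
\end{proof}

The set $T$ is described by an equation of low degree in few variables.
This leads to the main result.

\begin{theorem}\label{thm:alg}
There is a deterministic algorithm with the following properties.
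Its input is a structure \eqref{eq:structure} and a matrix $M\in(\Q+\ii\Q)^{m\times m}$ of rank $d$, of total bit length $L$, together with an integer $b\ge1$.
In time $(m+b)^{O(d)}L^{O(1)}$, it returns a rational number $\hat\mu$ with
\begin{equation}\label{eq:accuracy}
(1-2^{-b})\,\mu(M)\le\hat\mu\le\mu(M).
\end{equation}
In particular, it decides whether $\mu(M)=0$.
If $\mu(M)>0$, it also returns $\Delta\in\bD$ with algebraic entries such that $\det(I_m-M\Delta)=0$ and $\|\Delta\|\le1/\hat\mu$.
The constants in the exponents are absolute.
\end{theorem}

\begin{proof}
We may assume $d\ge1$.
Gaussian elimination gives $M=UV^\HH$ with $U,V\in(\Q+\ii\Q)^{m\times d}$ in time $L^{O(1)}$.
Set $N=b+2+\lceil\log_2m\rceil$, so that $\epsilon=m2^{-N}\le2^{-b}/4$.
The rest of the proof has three steps.

$(i)$ \emph{A polynomial equation for $T$.}
Let $\xi\in\R^{4d}$ list the real and imaginary parts of $x$ and $y$.
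The entries of $Z_i$ are polynomials of degree at most two in $\xi$.
Hence the entries of $Z_i^\HH\alpha(Z_iZ_i^\HH)$ and $\beta(Z_iZ_i^\HH)$ have degree at most $4N^2$.
Put
\[
c(\xi):=\prod_{i=1}^n\det\beta(Z_iZ_i^\HH)\ge1 .
\]
By the adjugate formula for the inverse, $c$ and the entries of $cQ$ are polynomials of degree at most $4mN^2$.
Therefore,
\begin{equation}\label{eq:P}
P(\xi,t):=\big\|c(\xi)\big(V^\HH Q(x,y)Ux-tx\big)\big\|^2+\big(\|x\|^2-1\big)^2
\end{equation}
is a polynomial with rational coefficients and degree at most $D:=8mN^2+4=(m+b)^{O(1)}$.
Since $c$ never vanishes, a number $t>0$ lies in $T$ exactly when $P(\cdot,t)$ has a real zero.

We compute the coefficients of $c$, $cQ$ and $P$ by interpolation, with each variable ranging over $\{0,\ldots,D\}$.
There are at most $(D+1)^{4d+1}$ nodes.
At each node, evaluating the matrix polynomials, determinants and inverses in \eqref{eq:Q} and \eqref{eq:P} by exact linear algebra takes time $(DL)^{O(1)}$.
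The interpolation itself solves rational linear systems of size $D^{O(d)}$.
After clearing denominators, we obtain $P$ in time $D^{O(d)}L^{O(1)}$.
This quantity also bounds the bit length of its coefficients.

$(ii)$ \emph{The value.}
Apply Fact \ref{fact:qe}(a), and isolate the real roots of the resulting polynomials.
This presents $T$ as a finite union of points and intervals.
By \eqref{eq:sandwich}, $T$ is empty exactly when $\mu(M)=0$, and in that case we return $\hat\mu=0$.

Otherwise, $t^*:=\sup T$ lies in $[(1-\epsilon)\mu(M),\mu(M)]$.
It is a positive root of one of the nonzero polynomials describing $T$.
Cauchy's root bound gives $|\log_2t^*|\le D^{O(d)}L^{O(1)}$.
Root refinement therefore finds a rational $t'\in[(1-\epsilon)t^*,t^*)$ in time $D^{O(d)}L^{O(1)}$.
Return $\hat\mu=(1-\epsilon)t'$.
Then
\begin{equation}\label{eq:final}
(1-\epsilon)^3\mu(M)\le\hat\mu<(1-\epsilon)\mu(M),
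\end{equation}
and \eqref{eq:accuracy} follows from $3\epsilon\le2^{-b}$.

$(iii)$ \emph{The uncertainty.}
By \eqref{eq:sandwich} and \eqref{eq:final}, $\hat\mu\in T$.
Fact \ref{fact:qe}(b) gives an algebraic zero of $P(\cdot,\hat\mu)$ in time $D^{O(d)}L^{O(1)}$.
For the corresponding $(x,y)$, return $\Delta=Q(x,y)/\hat\mu$.
Then $\Delta\in\bD$, $\|\Delta\|\le1/\hat\mu$ and $V^\HH\Delta Ux=x\ne0$.
Hence $I_m-M\Delta$ is singular.
\end{proof}

\begin{remark}
Evaluation to $b$ bits is also the sense in which the rank-one formula is computable.
Already for $d=1$ and complex scalars, $\mu(M)$ is a sum of $m$ square roots and can have degree $2^m$ over $\Q$.
\end{remark}

Applications usually require the peak of the SSV over temporal or spatial frequencies.
These can be included as further variables.
Let
\begin{equation}\label{eq:family}
M(\omega)=\frac{U(\omega)V(\omega)^\HH}{q(\omega)},\qquad\omega\in\R^p,
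\end{equation}
where $U$ and $V$ are $m\times d$ polynomial matrices over $\Q+\ii\Q$, $q$ is a polynomial over $\Q$, and all degrees are at most $g$.
A complex denominator is brought to this form by multiplying by its conjugate.
Fix a closed box in $\R^p$ with rational or infinite endpoints.
Let $\Omega$ be the set of its points at which $q>0$, and assume that $\Omega$ is nonempty.
Put $\mu_{\max}=\sup_{\omega\in\Omega}\mu(M(\omega))$.

\begin{theorem}\label{thm:peak}
Let the structure \eqref{eq:structure}, the factors $U,V,q$ in \eqref{eq:family} and the box be given, with total bit length $L$, and let $b\ge1$ be an integer.
In time $(m+b+g)^{O(d+p)}L^{O(1)}$, one can decide whether $\mu_{\max}$ is zero, infinite, or finite and positive.
In the last case, one can compute within the same time a rational $\hat\mu\in[(1-2^{-b})\mu_{\max},\mu_{\max}]$ and algebraic $\omega\in\Omega$, $\Delta\in\bD$ with $\det(I_m-M(\omega)\Delta)=0$ and $\|\Delta\|\le1/\hat\mu$.
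\end{theorem}

\begin{proof}
Choose $N$ as before, and form $Z_i$, $Q$ and $c$ from $U(\omega)$ and $V(\omega)$.
In \eqref{eq:P}, replace $tx$ by $tq(\omega)x$.
To impose $\omega\in\Omega$, add the term $(q(\omega)z_0^2-1)^2$.
Also add $(\omega_l-a-z^2)^2$ for each finite lower endpoint $a$ of a coordinate $\omega_l$, and $(a-\omega_l-z^2)^2$ for each finite upper endpoint.
Each added term uses a new real variable.

The entries of $Z_i$ now have degree at most $2g+2$.
The new polynomial thus has degree $O((g+1)mN^2)$ and at most $4d+3p+1$ variables besides $t$.
It is computed by interpolation as before.
Let $T$ be the set of $t>0$ for which it has a real zero.
For each $\omega\in\Omega$, apply Lemma \ref{lem:cover} to $U(\omega)V(\omega)^\HH$, whose SSV is $q(\omega)\mu(M(\omega))$.
Since $\epsilon$ does not depend on $\omega$, we obtain
\[
\big(0,(1-\epsilon)\mu_{\max}\big)\subseteq T\subseteq\big(0,\mu_{\max}\big].
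\]
Hence $\mu_{\max}=0$ exactly when $T$ is empty, and $\mu_{\max}=\infty$ exactly when $T$ is unbounded.
In the remaining case, repeat steps $(ii)$ and $(iii)$ above with $\mu_{\max}$ in place of $\mu(M)$.
The strict inequality in \eqref{eq:final} ensures that $\hat\mu\in T$.
\end{proof}

\subsection{Optimality of the Exponent}

We now show that, under ETH, the exponent $O(d)$ in Theorem \ref{thm:alg} cannot be reduced to $o(d)$.
The following lemma tests whether a phase difference belongs to a prescribed finite set.
It is a form of the classical fact that a centrally symmetric convex polygon is a sum of segments.

\begin{lemma}\label{lem:polygon}
Let $S=\{\gamma_1<\cdots<\gamma_s\}\subset[-1,1]$ be nonempty.
Put $\zeta_j=e^{\ii\gamma_j/2}$ for $j\le s$, $\zeta_{s+1}=-\zeta_1$, and $c_j=(\zeta_{j+1}-\zeta_j)/4$.
Then, for all $\theta,\theta'\in\R$,
\begin{equation}\label{eq:polygon}
\sum_{j=1}^s\big|\overline{c_j}\,e^{\ii\theta}+c_j\,e^{\ii\theta'}\big|=\cos\Big(\tfrac12\dist(\theta-\theta',\,S+2\pi\Z)\Big).
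\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda(z)=\re(\overline{z}\,e^{\ii(\theta-\theta')/2})$.
The $j^{\mathrm{th}}$ summand equals $2|\lambda(c_j)|=\frac12|\lambda(\zeta_{j+1})-\lambda(\zeta_j)|$.
The points $\zeta_1,\ldots,\zeta_s,-\zeta_1,\ldots,-\zeta_s$ lie in cyclic order on the unit circle.
Along this cycle, the real-linear function $\lambda$ rises monotonically from its minimum to its maximum and then falls monotonically back.
Its total variation around the cycle is therefore $4\max_j|\lambda(\zeta_j)|$.
By symmetry, half of this variation occurs between $\zeta_1$ and $\zeta_{s+1}$.
Hence the sum in \eqref{eq:polygon} equals $\max_j|\lambda(\zeta_j)|=\max_j|\cos((\theta-\theta'-\gamma_j)/2)|$, which is the right side.
\end{proof}

\begin{theorem}\label{thm:hard}
Assume ETH, and let $F$ be any computable function.
No algorithm computes $\hat\mu$ satisfying \eqref{eq:accuracy} for all matrices of rank at most $d$ in time $F(d)(L+b)^{o(d)}$.
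This remains true if $b=O(\log m)$ and the structure is restricted to either
\begin{enumerate}
\item[(a)] non-repeated complex scalars, or
\item[(b)] a single repeated complex full-block, with $r_1$ and $k_1$ part of the input.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a simple graph on $\{1,\ldots,\nu\}$ with at least one edge, and an integer $2\le\kappa\le\nu$.
We construct, in time $\nu^{O(1)}$, an instance of rank at most $\kappa+2$ whose answer determines whether the graph has a $\kappa$-clique.
Fact \ref{fact:clique} then gives the theorem.

$(i)$ \emph{Encoding vertices by phases.}
We use a standard quadratic Sidon set.
Put $R=3\nu^3$ and $a_v=(v+2\nu v^2)/R\in(0,1]$.
Then
\begin{equation}\label{eq:sidon}
a_u-a_v=a_{u'}-a_{v'}\ \text{ and }\ u\ne v\quad\Longrightarrow\quad(u,v)=(u',v').
\end{equation}
Indeed, $(u-v)-(u'-v')$ is a multiple of $2\nu$ of modulus less than $2\nu$, so it is zero.
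It follows that $u^2-v^2=u'^2-v'^2$, and hence that $u+v=u'+v'$.

For $0\le l<l'\le\kappa$, define
\[
S_{l,l'}=\begin{cases}\{a_v:1\le v\le\nu\},&l=0,\\ \{a_u-a_v:u\text{ and }v\text{ are adjacent}\},&l\ge1.\end{cases}
\]
For each pair $(l,l')$, take the linear forms $\overline{c_j}z_{l'}+c_jz_l$ in $z=(z_0,\ldots,z_\kappa)$, where the $c_j$ come from Lemma \ref{lem:polygon} with $S=S_{l,l'}$.
Let $A$ be the matrix whose rows are all these forms.
It has $\kappa+1$ columns and between $\nu$ and $\nu^{O(1)}$ rows.
Put
\[
\Gamma(A):=\max_{\|z\|_\infty\le1}\|Az\|_1,\qquad C:=\binom{\kappa+1}{2},\qquad\eta:=\frac1{100R^2}.
\]
By convexity, the maximum is attained with $z_l=e^{\ii\theta_l}$ for all $l$.
Thus Lemma \ref{lem:polygon} gives
\begin{equation}\label{eq:Gamma}
\Gamma(A)=\max_{\theta\in\R^{\kappa+1}}\ \sum_{l<l'}\cos\Big(\tfrac12\dist(\theta_{l'}-\theta_l,\,S_{l,l'}+2\pi\Z)\Big).
\end{equation}

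$(ii)$ \emph{The gap.}
If $v_1,\ldots,v_\kappa$ form a clique, then $\theta_0=0$ and $\theta_l=a_{v_l}$ give $\Gamma(A)=C$.

Conversely, suppose that for some $\theta$ all distances in \eqref{eq:Gamma} are less than $1/(3R)$.
For each $l\ge1$, choose $v_l$ so that $a_{v_l}$ is this close to $\theta_l-\theta_0$ modulo $2\pi$.
For $1\le l<l'$, there are then adjacent $u,v$ such that $(a_{v_{l'}}-a_{v_l})-(a_u-a_v)$ has distance less than $1/R$ from $2\pi\Z$.
This number lies in $(-2,2)$ and is a multiple of $1/R$, so it is zero.
By \eqref{eq:sidon}, $v_l$ and $v_{l'}$ are adjacent, and we have a $\kappa$-clique.
Therefore, if there is no $\kappa$-clique,
\[
\Gamma(A)\le C-1+\cos\frac1{6R}\le C-\eta .
\]

Round $A$ to a matrix $\tilde A$ over $\Q+\ii\Q$ so that the moduli of the entrywise errors sum to at most $\eta/4$.
This needs $O(\log\nu)$ bits per entry and polynomial time.
Then $\Gamma(\tilde A)\ge C-\eta/4$ if there is a $\kappa$-clique, and $\Gamma(\tilde A)\le C-3\eta/4$ otherwise.

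$(iii)$ \emph{Passing to the SSV.}
We use the familiar link between singularity radii and the $\infty\to1$ norm (cf.\ \cite{poljak}).
Let $J$ be the all-ones matrix with the dimensions of $\tilde A^\HH$, and put
\[
M=\begin{bmatrix}0&\tilde A\\ J&0\end{bmatrix}.
\]
This matrix has rank at most $\kappa+2$.
If $\Delta$ is diagonal with conformably partitioned diagonal $(w,z)$, a Schur complement gives $\det(I-M\Delta)=1-w^{\mathrm T}\tilde Az$.
For $\|\Delta\|\le\rho$, the values $w^{\mathrm T}\tilde Az$ fill the disc of radius $\rho^2\Gamma(\tilde A)$ about the origin.
Hence $\mu(M)^2=\Gamma(\tilde A)$ for structure (a).

Choose $b=O(\log\nu)$ with $2^{1-b}C\le\eta/4$.
By \eqref{eq:accuracy}, $\hat\mu^2\ge C-\eta/2$ if there is a $\kappa$-clique, and $\hat\mu^2\le C-3\eta/4$ otherwise.
This proves (a).

For (b), let $m$ be the size of this $M$, and define $E\in\R^{m^2\times m}$ by $Ee_j=e_j\otimes e_j$.
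For $\Delta_1\in\C^{m\times m}$, the matrix $E^\HH(I_m\otimes\Delta_1)E$ is the diagonal part of $\Delta_1$.
Taking the diagonal part fixes diagonal matrices and does not increase the norm.
Hence the SSV of $EME^\HH$ for the structure $I_m\otimes\Delta_1$ equals the SSV of $M$ for structure (a).
The two matrices have the same rank.
\end{proof}

\section{Results}\label{sec:results}

This section evaluates \eqref{eq:formula} by hand for one complex block repeated three times.
The value is compared with the scaled upper bound of \cite{mbsh} and with the rank-one truncation used in \cite{msh}.

\subsection{Example}

Let $\bD=\{I_3\otimes\Delta_1:\Delta_1\in\C^{2\times2}\}$ and $\zeta=e^{2\pi\ii/3}$.
Let $S_1,S_2,S_3$ be the Pauli matrices, with $S_3=\diag(1,-1)$.
Define the $6\times6$ matrix $M=UV^\HH$ by
\[
U_{1,j}=\zeta^jS_j,\qquad V_{1,j}=S_j,\qquad j=1,2,3.
\]
Since $U^\HH U=V^\HH V=3I_2$, the matrix $M$ has rank two and both nonzero singular values equal $3$.

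Put $w_l=y^\HH S_lx$, so that $xy^\HH=\frac12\big((y^\HH x)I_2+\sum_lw_lS_l\big)$.
We have $\sum_j\zeta^j=0$, $S_j^2=I_2$, and $S_jS_lS_j=-S_l$ for $j\ne l$.
These identities give
\[
Z_1(x,y)=\sum_{l=1}^3\zeta^lw_lS_l .
\]
If $y=x$ is a unit vector, then $(w_1,w_2,w_3)$ is a real unit vector.
In that case $Z_1$ has Frobenius norm $\sqrt2$, so $h(x,x)\le2$.
If $x=e_1$ and $\re(y^\HH x)=1$, then $h(x,y)\ge|\Tr[Z_1S_3]|=2|y^\HH x|\ge2$.
Theorem \ref{thm:formula} therefore gives $\mu(M)=2$.

The scaled upper bound is the infimum of $\gamma>0$ such that $M^\HH(X\otimes I_2)M\preceq\gamma^2(X\otimes I_2)$ for some $X\succ0$.
Multiply this inequality by $V^\HH$ on the left and by $V$ on the right, and take traces.
Using $MV=3U$ and $\Tr[S_jS_l]=2\delta_{jl}$, we get $18\Tr X\le2\gamma^2\Tr X$.
Hence the bound equals $3$, attained at $X=I_3$.

For each unit vector $x$, the matrix $(Ux)(Vx)^\HH$ is a best rank-one approximation of $M$, and its SSV is $h(x,x)$.
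Choose $x$ with $w_1=w_2=w_3=1/\sqrt3$.
Then $\det Z_1=-\sum_l\zeta^{2l}w_l^2=0$, so this truncation has SSV $\sqrt2$.

\subsection{Discussion}

In the example, a rank-one truncation gives $\sqrt2$ and the scaled upper bound gives $3$, while the SSV is $2$.
Thus neither method is exact at rank two.

With real blocks, a frequency grid can also miss the peak entirely.
For one real scalar and $M(\omega)=1+\ii(\omega^2-2)$, the SSV is $1$ at $\omega=\pm\sqrt2$ and $0$ elsewhere.
Theorem \ref{thm:peak} covers such cases because Lemma \ref{lem:cover} only enlarges the norm of the uncertainty.
Neither $M$ nor the singularity equation is perturbed.

Theorems \ref{thm:alg} and \ref{thm:peak} are statements about complexity.
The polynomial \eqref{eq:P} has large degree.
We have not implemented the algorithm, and we do not claim that it is competitive with existing bounds in practice.

\section{Conclusion}

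We have extended the rank-one solution of \cite{msh} to a max--min formula that holds at every rank, for repeated real and complex full-blocks.
For rational data of fixed rank, its value can be computed in time polynomial in the input length and the number of requested bits.
The same is true of the peak over a fixed number of frequency variables, given a rational factorization.
Under ETH, the exponent $O(d)$ cannot be improved to $o(d)$.
It remains open whether the family \eqref{eq:Q} leads to a practical global method at small rank.

\begin{thebibliography}{99}
\small
\bibitem{msh} T. Mushtaq, P. Seiler and M. S. Hemati, ``Exact solution for the rank-one structured singular value with repeated complex full-block uncertainty,'' arXiv:2307.02069, 2023.

\bibitem{braatz} R. D. Braatz, P. M. Young, J. C. Doyle and M. Morari, ``Computational complexity of $\mu$ calculation,'' \emph{IEEE Trans. Automat. Control}, vol. 39, 1994.

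\bibitem{toker} O. Toker and H. \"Ozbay, ``On the complexity of purely complex $\mu$ computation and related problems in multidimensional systems,'' \emph{IEEE Trans. Automat. Control}, vol. 43, 1998.

\bibitem{chen} J. Chen, M. K. H. Fan and C. N. Nett, ``Structured singular values and stability analysis of uncertain polynomials,'' Parts 1 and 2, \emph{Systems Control Lett.}, vol. 23, 1994.

\bibitem{young} P. M. Young, ``The rank one mixed $\mu$ problem and `Kharitonov-type' analysis,'' \emph{Automatica}, vol. 30, 1994.

\bibitem{packard} A. Packard and J. Doyle, ``The complex structured singular value,'' \emph{Automatica}, vol. 29, 1993.

\bibitem{qiu} L. Qiu, B. Bernhardsson, A. Rantzer, E. J. Davison, P. M. Young and J. C. Doyle, ``A formula for computation of the real stability radius,'' \emph{Automatica}, vol. 31, 1995.

\bibitem{troeng} O. Troeng, ``Five-full-block structured singular values of real matrices equal their upper bounds,'' arXiv:2007.05222, 2020.

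\bibitem{guglielmi} N. Guglielmi, M.-U. Rehman and D. Kressner, ``A novel iterative method to approximate structured singular values,'' arXiv:1605.04103, 2016.

\bibitem{mbsh} T. Mushtaq, D. Bhattacharjee, P. Seiler and M. S. Hemati, ``Structured singular value of a repeated complex full-block uncertainty,'' arXiv:2211.05929, 2022.

\bibitem{pardalos} P. M. Pardalos and S. A. Vavasis, ``Quadratic programming with one negative eigenvalue is NP-hard,'' \emph{J. Global Optim.}, vol. 1, 1991.

\bibitem{allemand} K. Allemand, K. Fukuda, T. M. Liebling and E. Steiner, ``A polynomial case of unconstrained zero-one quadratic optimization,'' \emph{Math. Program.}, vol. 91, 2001.

\bibitem{kyrillidis} A. Kyrillidis and G. N. Karystinos, ``Fixed-rank Rayleigh quotient maximization by an $M$PSK sequence,'' arXiv:1401.6968, 2014.

\bibitem{barmish} B. R. Barmish, P. P. Khargonekar, Z. C. Shi and R. Tempo, ``Robustness margin need not be a continuous function of the problem data,'' \emph{Systems Control Lett.}, vol. 15, 1990.

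\bibitem{newman} D. J. Newman, ``Rational approximation to $|x|$,'' \emph{Michigan Math. J.}, vol. 11, 1964.

\bibitem{arora} S. Arora, R. Ge, R. Kannan and A. Moitra, ``Computing a nonnegative matrix factorization -- provably,'' in \emph{Proc. STOC}, 2012.

\bibitem{das} A. Das, V. Froese, M. Grillo, D. Gupta, C. Hertrich, T. J. Logarajah, G. Loho, M. More and M. Stargalla, ``Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes,'' arXiv:2608.24865, 2026.

\bibitem{dewasurendra} P. Dewasurendra and S. Jayawardhana, ``Convex networks remain hard to certify: Dimension-accuracy barriers for Lipschitz constants,'' arXiv:2608.16150, 2026.

\bibitem{liu} C. Liu and D. F. Gayme, ``Structured input--output analysis of transitional wall-bounded flows,'' \emph{J. Fluid Mech.}, vol. 927, 2021.

\bibitem{bpr96} S. Basu, R. Pollack and M.-F. Roy, ``On the combinatorial and algebraic complexity of quantifier elimination,'' \emph{J. ACM}, vol. 43, 1996.

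\bibitem{bpr} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.

\bibitem{chkx} J. Chen, X. Huang, I. A. Kanj and G. Xia, ``Strong computational lower bounds via parameterized complexity,'' \emph{J. Comput. System Sci.}, vol. 72, 2006.

\bibitem{cygan} M. Cygan et al., \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{vonneumann} J. von Neumann, ``Some matrix-inequalities and metrization of matric-space,'' \emph{Tomsk Univ. Rev.}, vol. 1, 1937.

\bibitem{poljak} S. Poljak and J. Rohn, ``Checking robust nonsingularity is NP-hard,'' \emph{Math. Control Signals Systems}, vol. 6, 1993.
\end{thebibliography}

\end{document}
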